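# The Iterated Prisoner's Dilemma game at degrees two and three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents at the vertices of a graph play the Prisoner's Dilemma along random edges and revise their actions by the Pavlov rule. Cooperation is known to emerge in $O(n\log n)$ steps on the $n$-cycle, but to take exponential time on graphs with strong expansion. We show that, for locally sparse graphs, the change occurs between degrees two and three. On the cycle we determine the limit law of the absorption time from every initial state with many defectors. For every $d\ge3$ we prove that absorption takes exponential time on random $d$-regular graphs, and on $d$-regular expanders of sufficiently large constant girth, however small the expansion constant.

Keywords: Prisoner's dilemma, Pavlov rule, absorption time, Gumbel law, random regular graphs

## 1 Introduction

A basic question about learning in games is how long a population needs to reach a good outcome when its members follow a simple local rule. Shoham and Tennenholtz [14] raised it for their *highest cumulative reward* (HCR) rule. For the Iterated Prisoner's Dilemma with one step of memory, this is the Pavlov, or win-stay lose-shift, rule. Experiments of Kittock [11] indicated that the answer depends strongly on the interaction graph.

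Dyer, Goldberg, Greenhill, Istrate and Jerrum [7] confirmed this. They proved that cooperation is reached within $\frac{49}{2}n\log n+O(n)$ steps on the $n$-cycle, and that exponentially many steps are needed on the complete graph. Dyer and Mohanaraj [8] extended the $O(n\log n)$ bound to a randomised rule. Mossel and Roch [12] proved exponential lower bounds for caterpillars of large degree, and for graphs in which every set in a suitable range of sizes has edge boundary exceeding $1/2+\varepsilon$ times its degree sum. The latter condition covers random regular graphs of degree at least five. It fails at degrees three and four, since a connected set of $s$ vertices in a $d$-regular graph has at most $(d-2)s+2$ boundary edges.

In this note we improve both sides of this picture. On the cycle, we replace the upper bound by a limit law with a window of order $n$, and show that the true leading constant lies between $2$ and $7$. We then prove that minimum degree three already forces slow absorption on locally sparse graphs, with no restriction on the maximum degree. The cycle shows that three is best possible. For regular graphs of large girth, we also replace the expansion threshold $1/2$ of [12] by any positive constant.

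Several of our tools come from the theory of particle systems. Linearity and duality modulo 2 are treated by Griffeath [10]. Our use of a covariance formula and a Doob transform on the line is adapted from work of Sturm and Swart [15] on the subcritical contact process; see [3, 6] for related limit theorems. That process is monotone, whereas ours is not. Corrected particle counts have been used to prove survival on trees by Pemantle [13], and for the threshold contact process on locally sparse cubic graphs by Gao, He and Jiang [9]. The passage from trees to expanders of large girth has a precedent in percolation [1, 4].

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ vertices, none of them isolated. A *state* is the set $A\subseteq V$ of defectors. At each step an edge $e$ is chosen uniformly at random, and $A$ is replaced by a state $A^e$ as follows. If exactly one end of $e$ is in $A$, the other end joins $A$. If both ends are in $A$, both leave. Otherwise nothing changes. This is the *HCR process* of [7]. Its *absorption time* $T$ is the number of steps taken to reach $\emptyset$.

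Write $d_v$ for the degree of $v$, and $\operatorname{vol}(A)=\sum_{v\in A}d_v$. Let $\partial A$ be the set of vertices outside $A$ with a neighbour in $A$, and let $N[A]=A\cup\partial A$. The *excess* $\operatorname{ex}(A)$ is the number of edges spanned by $N[A]$, minus $|N[A]|$. We prove the following theorems.

**Theorem 1** *There are constants $\lambda\in[1/7,1/2]$ and $\kappa,C>0$ with the following property. To every nonempty state $A$ on the $n$-cycle one can assign a number $H(A)\in[\,|A|/C,\ C|A|\,]$ such that, starting from $A$, for each fixed real $x$,*

$$\operatorname{Prob}\Big[T\le \frac n\lambda\big(\log H(A)+x\big)\Big]\longrightarrow \exp(-e^{-x})$$

*as $|A|\to\infty$, uniformly in $n$ and $A$. For $A=V$ one may take $H(A)=\kappa n$.*

In particular, from any state with $\Omega(n)$ defectors, $T=\lambda^{-1}n\log n+O(n)$ in probability.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $G$ have minimum degree at least $3$, and suppose that $\operatorname{ex}(B)\le\operatorname{vol}(B)/1000$ whenever $|B|\le k$. Then, from any initial state $A$ and for all $s\ge0$,*

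$$\operatorname{Prob}[T\le s]\le e^{-c|A|}+2s\,e^{-ck}.\tag{1}$$

Every set in a cycle has excess at most $0$, so the degree bound cannot be lowered.

**Theorem 3** *For every $d\ge3$ and $0<\gamma<1$ there are constants $g=g(d,\gamma)$ and $c=c(d,\gamma)>0$ with the following property. Let $G$ be $d$-regular with girth at least $g$, and suppose that at least $\gamma d|B|$ edges leave $B$ whenever $|B|\le k$. Then (1) holds.*

**Corollary 1** *Suppose that $\Omega(n)$ agents defect initially. Then $T=e^{\Theta(n)}$ with probability $1-o(1)$ in each of the following cases.*

*(a) $G$ is a uniformly random graph with prescribed degrees, all between $3$ and a constant $\Delta$. This includes random $d$-regular graphs for every fixed $d\ge3$.*

*(b) $G$ satisfies the hypotheses of Theorem 3 with $d,\gamma$ fixed and $k=n/2$.*

Girth alone gives a bound which is doubly exponential in the girth.

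**Corollary 2** *If $G$ has minimum degree at least $3$ and girth $g\ge9$, then (1) holds with an absolute constant $c$ and $k=1.006^{\lfloor(g-3)/6\rfloor}$.*

We work mostly in continuous time. Each edge has an independent Poisson clock of rate $1$, and is updated when its clock rings. Let $A_t$ be the state at time $t$ starting from $A$, and let $\xi^v_t$ be the state starting from $\{v\}$. The generator is

$$\mathcal Lf(A)=\sum_e\nabla_ef(A),\qquad \nabla_ef(A)=f(A^e)-f(A).$$

This also defines the process on finite subsets of an infinite $d$-regular graph. In a $d$-regular graph, $|A_t|$ is dominated by a pure birth process with rate $d$ per individual. Hence $\mathbf E|A_t|\le e^{dt}|A|$, and Dynkin's formula applies to functions which are $O(1+|A|)$.

We need three standard facts for $d$-regular graphs. First, say that $v$ *escapes to range $r$ by time $t$* if the edges of some path of length $r$ from $v$ ring in order during $[0,t]$. A union bound gives

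$$\operatorname{Prob}[v\text{ escapes to range }r\text{ by time }t]\le (dt)^r/r!.\tag{2}$$

This event depends only on the clocks in the ball of radius $r$ about $v$. When it does not occur, $(\xi^v_s)_{s\le t}$ stays within distance $r-1$ of $v$ and is determined by those clocks.

Second, an update replaces the indicators of both ends of an edge by their sum modulo 2. So, writing $+$ for symmetric difference and using common clocks,

$$(A+B)_t=A_t+B_t.\tag{3}$$

Third, each update has a symmetric matrix, and reversing the sequence of rings preserves its law. Taking transposes gives

$$\operatorname{Prob}[v\in A_t]=\operatorname{Prob}\big[\,|\xi^v_t\cap A|\text{ is odd}\,\big].\tag{4}$$

On infinite graphs this follows by finite approximation, using (2).

The next lemma is our substitute for monotonicity.

**Lemma 1** *For each $d\ge2$ there is $\alpha>0$ such that, on any triangle-free $d$-regular graph, for all finite $A$, all $i\in A$, all vertices $v$ and all $t\ge0$,*

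$$\operatorname{Prob}[A_{t+1}\ne\emptyset]\ge\alpha\operatorname{Prob}[\xi^i_t\ne\emptyset],\tag{5}$$

$$\operatorname{Prob}[v\in A_{t+1}]\ge\alpha\operatorname{Prob}[\xi^v_t\cap A\ne\emptyset].\tag{6}$$

**Proof.** Take a path $i,i',i''$, with vertex set $I$. With probability at least $e^{-3d}$, no edge leaving $I$ rings in $[0,1]$. Given this, the states inside and outside $I$ evolve independently. Let $Y$ have the conditional law of $A_1\setminus I$.

At most two suitable rings make all of $I$ defect. A ring of $\{i',i''\}$ then leaves only $i$, and two further rings of $\{i,i'\}$ leave nothing. So $A_1\cap I$ equals each of $\{i\}$ and $\emptyset$ with conditional probability bounded away from zero. Hence there is $\alpha=\alpha(d)>0$ such that, for every $f\ge0$,

$$\mathbf Ef(A_1)\ge\alpha\,\mathbf E\big[f(Y)+f(Y+\{i\})\big].$$

For (5), take $f(D)=\operatorname{Prob}[D_t\ne\emptyset]$ and use (3). For (6), let $B$ be a copy of $\xi^v_t$ independent of $A_1$. By (4), the left side of (6) is the probability that $|A_1\cap B|$ is odd. Given $B$ meeting $A$, choose $i\in A\cap B$ and let $f(D)$ indicate that $|D\cap B|$ is odd. Then $f(Y)+f(Y+\{i\})=1$, and (6) follows. □

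## 3 The limit law on cycles

We first study the process on $\mathbb Z$. Let

$$m(t)=\mathbf E|\xi^0_t|,\qquad q(t)=\operatorname{Prob}[\xi^0_t\neq\emptyset].$$

By (3), $\mathbf E|B_t|\le|B|m(t)$, and so $m(s+t)\le m(s)m(t)$. By Fekete's lemma, the limit

$$\lambda=-\lim_{t\to\infty}t^{-1}\log m(t)$$

exists, and $m(t)\ge e^{-\lambda t}$. In this section $C$ denotes a positive absolute constant, which may change from line to line.

### 3.1 The process on the line

**Lemma 2** *We have $e^{-t/2}\le q(t)\le m(t)\le4e^{-t/7}$. Hence $1/7\le\lambda\le1/2$.*

**Proof.** For the upper bound we weight the *runs* (maximal intervals) of defectors, following [7] and the formulation in [8]. Set

$$w(1)=263,\quad w(2)=244,\quad w(3)=348,\quad w(4)=408,\quad w(\ell)=70\ell+130\ \ (\ell\ge5),$$

and let $W(A)$ be the total weight of the runs of $A$. The quantity $w(\ell)-70\ell$ is always at least $104$, and is at most $138$ for $\ell\ge2$. So $w$ is subadditive, and ignoring mergers of runs can only overestimate $\mathcal LW$. A run of length $\ell$ therefore contributes at most

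$$2w(\ell+1)+2\sum_{j=1}^{\ell-2}w(j)-(\ell+1)w(\ell).$$

This equals $-38,-36,-50,-66,-70$ for $\ell=1,\dots,5$, and $-10\ell-24$ for $\ell\ge6$. In every case it is at most $-w(\ell)/7$. Thus $\mathcal LW\le-W/7$. Since $W(A)\ge70|A|$, we obtain $m(t)\le\frac{263}{70}e^{-t/7}$.

For the lower bound, call a set of two adjacent sites a *pair*. Let $f$ equal $0$ on $\emptyset$, $3/4$ on pairs, and $1$ elsewhere. At a pair, $\mathcal Lf=-1/4$. Any other nonempty state has no transition to $\emptyset$ and at most two transitions to a pair. So $\mathcal Lf\ge-f/2$ everywhere, and $q(t)\ge\mathbf Ef(\xi^0_t)\ge e^{-t/2}$. □

For finite $B\subset\mathbb Z$, define

$$\Gamma(B,t)=\sum_{u,v}(1+|u-v|)\,\big|\operatorname{Cov}(\mathbf 1[u\in B_t],\mathbf 1[v\in B_t])\big|.$$

**Lemma 3** *For all finite $B$ and all $t\ge0$, both $\mathbf E|B_t|$ and $\Gamma(B,t)$ are at most $C|B|e^{-\lambda t}$. For $t\ge1$ we also have $\mathbf E|B_t|\ge C^{-1}|B|e^{-\lambda t}$.*

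**Proof.** The Markov property and (5) give $q(j(t+1))\ge(\alpha q(t))^j$ for every integer $j\ge1$. Since $q\le m$, letting $j\to\infty$ yields

$$q(t)\le Ce^{-\lambda t}.\tag{7}$$

By (2), $\operatorname{Prob}[v\in\xi^0_t]\le e^{-|v|}$ when $|v|>15t$. Using (7) for the remaining sites, we find

$$\mu(t):=\sum_v(1+|v|)\operatorname{Prob}[v\in\xi^0_t]\le C(1+t)^2e^{-\lambda t}.$$

Let $F_{v,s}(D)=\operatorname{Prob}[v\in D_s]$. Then $F_{v,t-s}(B_s)$, $0\le s\le t$, is a bounded martingale with final value $\mathbf 1[v\in B_t]$. Taking the expected covariation of two such martingales gives

$$\operatorname{Cov}(\mathbf 1[u\in B_t],\mathbf 1[v\in B_t])=\int_0^t\mathbf E\sum_e\nabla_eF_{u,s}(B_{t-s})\,\nabla_eF_{v,s}(B_{t-s})\,ds.$$

At most $2|B_{t-s}|$ edges contribute to the sum. By (3), $|\nabla_eF_{v,s}|\le\sum_{i\in e}\operatorname{Prob}[v\in\xi^i_s]$. Also $1+|u-v|\le2(1+|u-i|)(1+|v-i'|)$ for $i,i'\in e$. Writing $M(t)=\max_{s\le t}e^{\lambda s}m(s)$, we obtain

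$$\Gamma(B,t)\le16|B|\int_0^t\mu(s)^2m(t-s)\,ds\le C|B|e^{-\lambda t}M(t),\tag{8}$$

because $\int_0^\infty(1+s)^4e^{-\lambda s}\,ds<\infty$.

Let $s\le t$ attain the maximum defining $M(t)$. Applying (8) at time $s$ gives $\operatorname{Var}|\xi^0_s|\le Cm(s)$. Since $m\le4$, it follows that $\mathbf E|\xi^0_s|^2\le Cm(s)$. By Cauchy–Schwarz,

$$m(s)^2\le q(s)\,\mathbf E|\xi^0_s|^2\le Cq(s)m(s).$$

Now (7) shows that $M(t)=e^{\lambda s}m(s)\le C$. This proves both upper bounds, and also gives $\mathbf E|\xi^0_t|^2\le Ce^{-\lambda t}$ for all $t$.

For the lower bound, let $Z_v=|\xi^v_t\cap B|$. By translation invariance,

$$\sum_v\mathbf EZ_v=|B|m(t)\ge|B|e^{-\lambda t},\qquad \sum_v\mathbf EZ_v^2\le\sum_v\mathbf E\big[Z_v|\xi^v_t|\big]=|B|\,\mathbf E|\xi^0_t|^2.$$

Cauchy–Schwarz gives $\sum_v\operatorname{Prob}[Z_v>0]\ge C^{-1}|B|e^{-\lambda t}$. Summing (6) over $v$ completes the proof. □

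**Lemma 4** *There is a translation invariant function $h$ on finite subsets of $\mathbb Z$, with $|B|/C\le h(B)\le C|B|$, such that*

$$\operatorname{Prob}[B_t\ne\emptyset]=(1+o(1))\,h(B)e^{-\lambda t}$$

*as $t\to\infty$, uniformly over $|B|\le t^4$. Moreover, $h(\{1,\dots,\ell\})/\ell$ tends to a limit $\kappa>0$.*

**Proof.** By Lemma 3 and a diagonal argument, the averages

$$\frac1r\int_1^{r+1}e^{\lambda t}\,\mathbf E|B_t|\,dt$$

converge for every $B$ along some sequence $r\to\infty$. The limit $h_0(B)$ lies between $|B|/C$ and $C|B|$. It is translation invariant, and is subadditive on disjoint sets by (3). Shifting the range of integration by a constant does not change the limit. So the Markov property and dominated convergence give $e^{\lambda t}\mathbf Eh_0(B_t)=h_0(B)$. Therefore

$$Q_t(B,D)=e^{\lambda t}\operatorname{Prob}[B_t=D]\,\frac{h_0(D)}{h_0(B)}$$

is a Markov transition function on nonempty finite sets. It induces a chain on *shapes*, that is, on sets modulo translation.

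If $B_t$ has diameter greater than $R$, each of its points is at distance more than $R/2$ from another. So $\mathbf E[\,|B_t|;\operatorname{diam}B_t>R\,]$ is at most

$$\sum_{|u-v|>R/2}\operatorname{Prob}[u,v\in B_t]\le(\mathbf E|B_t|)^2+\frac2R\,\Gamma(B,t).$$

Lemma 3 now gives

$$Q_t(B,\{\operatorname{diam}>R\})\le C\big(|B|e^{-\lambda t}+1/R\big).\tag{9}$$

The singleton shape is accessible from every shape: grow the set into an interval of odd length, and then remove pairs from one end. So the shape chain has exactly one closed communicating class, and any shapes outside it are transient. Only finitely many shapes have diameter at most $R$, so (9) shows that the chain is tight from every starting point. Thus the closed class is positive recurrent and is reached almost surely. Consequently the law of the shape converges in total variation, from every starting point, to the stationary distribution $\pi$.

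This convergence is uniform over $|B|\le t^4$. Indeed, by (9), at time $t/2$ the chain lies in the finite set of shapes of diameter at most $R$, except with probability $C/R+o(1)$. Apply the Markov property at that time, and let $t\to\infty$ and then $R\to\infty$.

Finally, for nonempty $B$,

$$\operatorname{Prob}[B_t\ne\emptyset]=e^{-\lambda t}h_0(B)\sum_D\frac{Q_t(B,D)}{h_0(D)}.$$

The function $1/h_0$ is bounded and positive on shapes, so we may take $h=h_0\int h_0^{-1}\,d\pi$. The last assertion follows from subadditivity and Fekete's lemma. □

### 3.2 The distribution of the absorption time

**Proof of Theorem 1.** We may assume that $N=|A|$ is large, putting $H(A)=N$ otherwise. Let $b=\lceil\log^2N\rceil$ and $p=\lceil\log N\rceil$. Divide the cycle into $p\lfloor n/(pb)\rfloor$ arcs, each with between $b$ and $2b$ vertices, and colour the arcs cyclically with $p$ colours. Some colour class contains at most $N/p$ points of $A$. Call the arcs of this colour *buffers*.

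Let $B^0$ be the part of $A$ in the buffers, and let $B^1,B^2,\dots$ be the parts between consecutive buffers. For $j\ge1$ we regard $B^j$ as a subset of $\mathbb Z$; it has size $O(\log^3N)$. Define

$$H(A)=\sum_{j\ge1}h(B^j),\qquad t=\frac{\log H(A)+x}{\lambda}.$$

Then $N/C\le H(A)\le CN$, and $t=\lambda^{-1}\log N+O(1)$.

By (2), with probability $1-o(1)$ no point of $A$ escapes to range $\lfloor b/3\rfloor$ by time $t$. By (3) and (7), it follows that

$$\operatorname{Prob}[B^0_t\ne\emptyset]\le Nq(t)/p+o(1)=o(1).$$

When no point escapes, the sets $B^j$ with $j\ge1$ evolve in disjoint arcs, using disjoint sets of clocks. They can therefore be coupled with independent processes on $\mathbb Z$, with failure probability $o(1)$. Hence

$$\operatorname{Prob}[A_t=\emptyset]=\prod_{j\ge1}\big(1-\operatorname{Prob}_{\mathbb Z}[B^j_t\ne\emptyset]\big)+o(1).$$

By Lemma 4, the survival probabilities in this product are uniformly $o(1)$, and their sum is $(1+o(1))H(A)e^{-\lambda t}=e^{-x}+o(1)$. So the product tends to $\exp(-e^{-x})$.

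The number of steps made by time $t$ is Poisson with mean $nt=O(n\log n)$, and so equals $nt+o(n)$ in probability. Since $\emptyset$ is absorbing and the limit is continuous in $x$, the stated law for $T$ follows.

If $A=V$, the sets $B^j$ with $j\ge1$ are intervals whose lengths tend to infinity and sum to $(1-o(1))n$. Thus $H(V)=(\kappa+o(1))n$, which may be replaced by $\kappa n$. □

## 4 Exponential absorption from degree three

We seek a potential which increases in expectation while there are few defectors. The following standard supermartingale argument (compare [12]) turns such a potential into a lower bound.

**Lemma 5** *Let $K\ge1$. Suppose that $\psi(\emptyset)=0$ and that*

*(i) $|\psi(A+\{v\})-\psi(A)|\le K$ for all $A$ and $v$;*

*(ii) $\psi(A)\ge|A|/K$ for all $A$;*

*(iii) $\mathcal L\psi(A)\ge\operatorname{vol}(A)/K$ whenever $|A|\le k$.*

*Put $\theta=1/(8K^3)$ and $F=e^{-\theta\psi}$. Then*

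$$\mathcal LF(A)\le-\frac{\theta}{2K}\operatorname{vol}(A)F(A)\qquad(|A|\le k).\tag{10}$$

*If $G$ is finite, then (1) holds with $c=\theta/K$.*

**Proof.** At most $\operatorname{vol}(A)$ edges change $A$, and each changes $\psi$ by at most $2K$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathcal LF(A)\le\big(-\theta\mathcal L\psi(A)+4K^2\theta^2\operatorname{vol}(A)\big)F(A),$$

which gives (10). So a discrete step from a state of size at most $k$ does not increase $F$ in expectation. After a step from a larger state, $F\le e^{2K\theta}e^{-ck}\le2e^{-ck}$. Hence the expectation of $F$ after $\lfloor s\rfloor$ steps is at most $e^{-c|A|}+2se^{-ck}$. Since $F(\emptyset)=1$, this proves (1). □

### 4.1 The potential function

The number of defectors is not a suitable potential, since in a cubic graph it has negative drift at a long path. Instead we count the vertices in or next to $A$, with weights to allow for unequal degrees. Let $\omega_v=3/d_v\le1$, and define $\Phi(A)=\sum_v\varphi_v$, where

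$$\varphi_v=\begin{cases}1&\text{if }v\in A,\\ \max\{\omega_w: w\in A,\ w\text{ adjacent to }v\}&\text{if }v\in\partial A,\\0&\text{otherwise.}\end{cases}$$

In a cubic graph, $\Phi(A)=|N[A]|$. Let $j_v$ be the number of neighbours of $v$ in $A$, and let $b_v=d_v-j_v$.

**Lemma 6** *If $G$ has minimum degree at least $3$, then for every finite $A$,*

$$\mathcal L\Phi(A)+2\operatorname{ex}(A)\ge\sum_{z\in\partial A}(1-\omega_z)j_z+\sum_{w\in A}\sigma_w,$$

*where*

$$\sigma_w=\mathbf 1[j_w\ne1]+\min\{b_w(1-\omega_w),\ b_w(b_w-2)\omega_w\}.$$

**Proof.** Let $d'_v$ be the degree of $v$ in the subgraph induced by $N[A]$. Then

$$2\operatorname{ex}(A)=\sum_{v\in N[A]}(d'_v-2),\tag{11}$$

with $d'_w=d_w$ for $w\in A$, and $d'_z\ge j_z$ for $z\in\partial A$. Give each $z\in\partial A$ an *owner*, namely a neighbour $w\in A$ with $\omega_w=\varphi_z$. Adding a vertex to $A$ never decreases any $\varphi_v$. We estimate the gains and losses in turn.

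*Gains.* A vertex $z\in\partial A$ with owner $w$ joins $A$ at rate $j_z\ge1$. This raises $\varphi_z$ by $1-\omega_w$. It also raises $\varphi$ from $0$ to $\omega_z$ at each of the $d_z-d'_z$ neighbours of $z$ outside $N[A]$. The resulting contribution to $\mathcal L\Phi$ is at least $4-\omega_w-\omega_zd'_z$.

*Losses on $\partial A$.* The value $\varphi_z$ can fall only when the owner $w$ of $z$ leaves $A$. This happens at rate $j_w$, and the loss is at most $\omega_w$.

*Losses on $A$.* For $w\in A$, the value $\varphi_w$ can fall only when $w$ leaves together with a neighbour $w'$. If $j_w\ge2$, order the defecting neighbours of $w$ cyclically, and let $w''$ follow $w'$. As $w''$ remains in $A$, the loss is at most $1-\omega_{w''}$. If $j_w=1$, the loss is at most $1$. Summing over $w'$ and $w$, the total rate of loss on $A$ is at most

$$\sum_{w\in A}\big(j_w(1-\omega_w)+\mathbf 1[j_w=1]\big).$$

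Now add (11). A vertex $z\in\partial A$ with owner $w$ contributes at least

$$(4-\omega_w-\omega_zd'_z)-j_w\omega_w+(d'_z-2)\ \ge\ (1-\omega_z)j_z+\big(2-(j_w+1)\omega_w\big).$$

Transfer the last bracket to $w$. Suppose that $w$ owns $a$ vertices, so that $0\le a\le b_w$. Dropping subscripts, the total at $w$ is at least

$$d-2-j(1-\omega)-\mathbf 1[j=1]+a\big(2-(j+1)\omega\big).$$

Since $j\omega=3-b\omega$, this equals

$$\mathbf 1[j\ne1]+b(1-\omega)+a\big((b-1)\omega-1\big).$$

This expression is linear in $a$, and the smaller of its values at $a=0$ and $a=b$ is $\sigma_w$. □

The term $\sigma_w$ can vanish, so we add two small corrections. Call a vertex *heavy* if its degree is at least $4$, and *plain* if neither it nor any neighbour is heavy. Let $U(A)$ be the number of heavy vertices in $A$. Let $n_j$ be the number of plain $w\in A$ with $j_w=j$, and put $\Psi(A)=n_2+8n_3$. Our potential is

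$$\psi=\Phi-\frac U8+\frac\Psi{73}.$$

**Lemma 7** *If $G$ has minimum degree at least $3$, then $\psi$ satisfies conditions (i) and (ii) of Lemma 5 with $K=5$, and for every finite $A$,*

$$\mathcal L\psi(A)\ge\frac{\operatorname{vol}(A)}{219}-2\operatorname{ex}(A).$$

**Proof.** Changing the state of $v$ changes $\Phi$ by at most $1+d_v\omega_v=4$, and $U$ by at most $1$. It affects at most four plain vertices, and so changes $\Psi$ by at most $32$. This gives (i). Condition (ii) holds because $\psi(A)\ge7|A|/8$.

We record three properties of $\sigma_w$, again dropping subscripts.

- Always $\sigma\ge0$. The minimum in its definition is negative only if $b=1$, and then it equals $-\omega\ge-1$ while $j\ge2$.
- If $d=3$ and $j\in\{0,3\}$, then $\sigma=1$.
- If $d\ge4$, then $\sigma+j/8\ge d/32$. This is immediate when $j\ge d/4$. Otherwise $b\ge3d/4\ge3$, so $(b-2)\omega\ge b/d\ge3/4$. Since also $1-\omega\ge1/4$, we have $\sigma\ge b/4\ge3d/16$.

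Let $X$ be the sum of $j_z$ over heavy $z\in\partial A$, plus the sum of $d_w$ over heavy $w\in A$. We have

$$\mathcal LU=\sum_{z\in\partial A\text{ heavy}}j_z-\sum_{w\in A\text{ heavy}}j_w,$$

and $1-\omega_z\ge1/4$ for heavy $z$. Lemma 6 therefore gives

$$\mathcal L(\Phi-U/8)+2\operatorname{ex}(A)\ge X/32+n_0+n_3.\tag{12}$$

At most $X$ vertices of $A$ have a heavy neighbour. So the vertices of $A$ which are not plain have total degree at most $X+3X=4X$.

Next write $\Psi=\sum f(j_w)$, summed over plain $w\in A$, where $f(0)=f(1)=0$, $f(2)=1$ and $f(3)=8$. Adding a vertex to $A$ decreases no term. Consider a plain $w\in A$ with $j_w=j$. Each of the $3-j$ edges from $w$ to a cooperator raises its term by $f(j+1)-f(j)$. Its term can fall only through an edge incident with one of its $j$ defecting neighbours. There are at most $3j$ such edges, and each loses at most $f(j)$. Hence

$$\mathcal L\Psi\ge2n_1+(7-6)n_2-72n_3.$$

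Combining this with (12),

$$\mathcal L\psi+2\operatorname{ex}(A)\ge\frac{4X}{128}+\frac{3(n_0+n_1+n_2+n_3)}{219}\ge\frac{\operatorname{vol}(A)}{219}.\qquad\square$$

**Proof of Theorem 2.** Since $1/219-2/1000>1/400$, Lemma 7 shows that Lemma 5 applies with $K=400$. □

### 4.2 Expanders of large girth

Sets of linear size in an expander need not have small excess, so Theorem 3 requires a further argument. We apply Lemma 7 on the infinite tree, and transfer the result to $G$ by duality.

**Lemma 8** *Given $d\ge3$ and $0<\gamma<1$, there are positive constants $g,t,\delta$ such that, under the hypotheses of Theorem 3, $\mathbf E|A_{t+1}|\ge2|A|$ whenever $|A|\le\delta k$.*

**Proof.** *Growth on the tree.* Let $\mathbb T$ be the infinite $d$-regular tree, with root $o$. Every finite subset of $\mathbb T$ has nonpositive excess. So (10) holds for all finite sets, with $K=219$. Define $p=p(d)>0$ by $F(\{o\})=1-2p$. Dynkin's formula gives

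$$\mathbf EF(\xi^o_t)+\frac{\theta}{2K}\int_0^t\mathbf E\big[\operatorname{vol}(\xi^o_s)F(\xi^o_s)\big]\,ds\le1-2p.$$

Thus $\operatorname{Prob}[\xi^o_t=\emptyset]\le1-2p$ for all $t$. Also, since $\psi(D)\le5|D|$, the integral $\int_0^\infty\operatorname{Prob}[0<|\xi^o_s|<M]\,ds$ is finite for each $M$. It follows that for every $M$ there is a $t>0$ with

$$\operatorname{Prob}[\,|\xi^o_t|\ge M\,]\ge p.\tag{13}$$

*Choice of constants.* Let $L=\lceil8/(\alpha p)\rceil$, with $\alpha$ as in Lemma 1. Define polynomials by

$$P_1(x)=x,\qquad P_2(x)=x^2-d,\qquad P_{r+1}(x)=xP_r(x)-(d-1)P_{r-1}(x)\quad(r\ge2).$$

If $J$ is the adjacency matrix of $G$, the entries of $P_r(J)$ count non-backtracking walks of length $r$. For $|x|\le d\sqrt{1-\gamma^2}$, both roots of $z^2-xz+d-1$ have modulus at most some $\beta=\beta(d,\gamma)<d-1$. So $P_r(x)=O(r\beta^r)$ uniformly on this interval, and we can choose $R\ge1$ such that

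$$|P_r(x)|\le\frac{d(d-1)^{r-1}}{L}\qquad\big(r\ge R,\ |x|\le d\sqrt{1-\gamma^2}\big).\tag{14}$$

Let $M=Ld^R$. By greedy selection, any $M$ vertices of $\mathbb T$ include $L$ at pairwise distance at least $R$. Choose $t$ as in (13). By (2), choose an integer $\rho$ such that $o$ escapes to range $\rho$ by time $t$ with probability at most $p/2$. Set $g=2\rho+2$ and $\delta=d^{-2\rho-1}$.

*Walks from $A$ to $A$.* Let $|A|\le\delta k$, and let $S$ be the set of vertices within distance $2\rho$ of $A$. Then $|S|\le k$. We use the usual proof of Cheeger's inequality. For a nonnegative unit vector $y$ supported on $S$, expansion of its level sets and Cauchy–Schwarz give

$$\gamma d\le\sum_{\{u,v\}\in E}|y_u^2-y_v^2|\le\sqrt{(d-\langle y,Jy\rangle)(d+\langle y,Jy\rangle)}.$$

By Perron–Frobenius, the principal submatrix $J_S$ therefore has norm at most $d\sqrt{1-\gamma^2}$. Walks of length at most $2\rho$ from $A$ stay in $S$. So for $R\le r\le2\rho$, by (14), a uniformly random non-backtracking walk of length $r$ in $G$ has both ends in $A$ with probability

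$$\frac{\langle\mathbf 1_A,P_r(J_S)\mathbf 1_A\rangle}{nd(d-1)^{r-1}}\le\frac{|A|}{Ln}.\tag{15}$$

*Transfer to $G$.* Choose a random covering map $\chi:\mathbb T\to G$, by taking $\chi(o)$ uniform and extending outwards with independent uniform bijections between the unused neighbours. By regularity, all locally injective homomorphisms from a finite subtree to $G$ have equally many extensions to any given larger finite subtree. So the restriction of $\chi$ to any finite subtree is uniform among such homomorphisms. In particular, each vertex has a uniform image, and each path maps to a uniform non-backtracking walk.

Run the process on $\mathbb T$ independently of $\chi$, and let $D=\xi^o_t$. With probability at least $p/2$, we have $|D|\ge M$ and $o$ does not escape to range $\rho$. Fix such an outcome, and choose $L$ points of $D$ with pairwise distances in $[R,2\rho]$. By (15) and Bonferroni's inequality,

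$$\operatorname{Prob}_\chi[\chi(D)\cap A\ne\emptyset]\ge\frac{L|A|}n-\binom L2\frac{|A|}{Ln}\ge\frac{L|A|}{2n}.$$

By the choice of $g$, the map $\chi$ is an isomorphism between the balls of radius $\rho$ about $o$ and $\chi(o)$. Identifying their clocks makes $\chi(D)=\xi^{\chi(o)}_t$ whenever $o$ does not escape. Using (6), we conclude that

$$\mathbf E|A_{t+1}|\ge\alpha\sum_{v\in V}\operatorname{Prob}[\xi^v_t\cap A\ne\emptyset]\ge\frac{\alpha pL}{4}|A|\ge2|A|.\qquad\square$$

**Proof of Theorem 3.** With the constants of Lemma 8, define

$$\psi^*(A)=\int_0^{t+1}\mathbf E|A_s|\,ds.$$

By (3), changing one vertex changes $\psi^*$ by at most $(t+1)e^{d(t+1)}$. A vertex is untouched up to time $s$ with probability $e^{-ds}$, so $\psi^*(A)\ge e^{-d}|A|$. For $|A|\le\delta k$, the backward equation and Lemma 8 give

$$\mathcal L\psi^*(A)=\mathbf E|A_{t+1}|-|A|\ge\operatorname{vol}(A)/d.$$

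Apply Lemma 5 to $\psi^*$, with $\delta k$ in place of $k$, and absorb $\delta$ into $c$. □

### 4.3 Random graphs and girth

**Proof of Corollary 1.** For (a) we use the configuration model, which for bounded degrees is simple with probability bounded away from zero, and is uniform when conditioned on being simple [5]. Put $\eta=1/2000$. If a given set of $s\le n/\Delta$ vertices spans more than $(1+\eta)s$ edges, choose one half-edge from each of these edges. There are at most $2^{\Delta s}$ choices. When partners are exposed in turn, each lies in the set with conditional probability at most $\Delta s/n$. So the probability that such a set exists with $s\le\delta n$ is at most

$$\sum_{1\le s\le\delta n}\Big(\frac{en}s\Big)^s2^{\Delta s}\Big(\frac{\Delta s}n\Big)^{(1+\eta)s}=\sum_{1\le s\le\delta n}\Big(e\,2^\Delta\Delta^{1+\eta}(s/n)^\eta\Big)^s.$$

This is $o(1)$ for a sufficiently small constant $\delta>0$. If there is no such set, then $\operatorname{ex}(B)\le\eta|N[B]|\le\operatorname{vol}(B)/1000$ for all $|B|\le\delta n/(\Delta+1)$. Theorem 2 now gives $T\ge e^{\Omega(n)}$ with probability $1-o(1)$. In case (b), the same bound is immediate from Theorem 3.

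For the upper bound, take a minimal edge cover, which partitions $V$ into stars of bounded size. Each star can be cleared of defectors by a bounded sequence of rings: first clear the centre with at most two rings of one edge, and then ring the edge to each defecting leaf twice. From any state, exactly these rings occur during one unit of time, in the right order within each star, with probability $e^{-O(n)}$. The expected continuous absorption time is thus $e^{O(n)}$. Multiplying by $|E|$ gives $\mathbf ET\le e^{O(n)}$, and Markov's inequality completes the proof. □

**Proof of Corollary 2.** Suppose that $\operatorname{ex}(B)>\operatorname{vol}(B)/1000$. In the graph induced by $N[B]$, contract each vertex of $\partial B$ into one of its neighbours in $B$. The resulting multigraph has $|B|$ vertices and $|B|+\operatorname{ex}(B)$ edges, so its average degree exceeds $2.006$. A cycle of length $\ell$ in it lifts to a cycle of length at most $3\ell$ in $G$. Its girth is therefore at least $2r+1$, where $r=\lfloor(g-3)/6\rfloor\ge1$.

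Alon, Hoory and Linial [2] proved that a graph with average degree $\bar d\ge2$ and girth at least $2r+1$ has at least $1+\bar d\sum_{i=0}^{r-1}(\bar d-1)^i\ge(\bar d-1)^r$ vertices. Hence $|B|>1.006^r$, and Theorem 2 applies with $k=1.006^r$. □

## 5 Other topics

Dyer et al. [7] asked about the behaviour of the process on random graphs. Corollary 1 determines the order of $\log T$ for all bounded degree sequences with minimum degree at least three. Several questions remain. We have not found the exact value of $\lambda$. We do not know whether the expansion hypothesis in Corollary 1(b) can be replaced by connectivity. Our arguments also give no exponential bound for the two-dimensional torus, which has many short cycles, or for the complete binary tree, which has many leaves.

## References

[1] N. Alon, I. Benjamini and A. Stacey, *Percolation on finite graphs and isoperimetric inequalities*, Annals of Probability 32 (2004), pp. 1727–1745.

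[2] N. Alon, S. Hoory and N. Linial, *The Moore bound for irregular graphs*, Graphs and Combinatorics 18 (2002), pp. 53–57.

[3] E. Andjel, F. Ezanno, P. Groisman and L. T. Rolla, *Subcritical contact process seen from the edge: convergence to quasi-equilibrium*, arXiv:1408.0805.

[4] I. Benjamini, A. Nachmias and Y. Peres, *Is the critical percolation probability local?*, Probability Theory and Related Fields 149 (2011), pp. 261–269.

[5] B. Bollobás, *A probabilistic proof of an asymptotic formula for the number of labelled regular graphs*, European Journal of Combinatorics 1 (1980), pp. 311–316.

[6] A. Deshayes and L. T. Rolla, *Scaling limit of subcritical contact process*, arXiv:1603.06116.

[7] M. Dyer, L. A. Goldberg, C. Greenhill, G. Istrate and M. Jerrum, *Convergence of the Iterated Prisoner's Dilemma game*, Combinatorics, Probability and Computing 11 (2002), pp. 135–147.

[8] M. Dyer and V. Mohanaraj, *The Iterated Prisoner's Dilemma on a cycle*, arXiv:1102.3822.

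[9] M. Gao, K. He and T. Jiang, *Tight variable-occurrence bounds and exponential separations for Moser–Tardos and WalkSAT on 3-CNF*, arXiv:2611.09335.

[10] D. Griffeath, *Additive and Cancellative Interacting Particle Systems*, Lecture Notes in Mathematics 724, Springer, 1979.

[11] J. E. Kittock, *Emergent conventions and the structure of multi-agent systems*, in L. Nadel and D. Stein, eds., 1993 Lectures in Complex Systems, Addison-Wesley, 1995.

[12] E. Mossel and S. Roch, *Slow emergence of cooperation for win-stay lose-shift on trees*, Machine Learning 67 (2007), pp. 7–22.

[13] R. Pemantle, *The contact process on trees*, Annals of Probability 20 (1992), pp. 2089–2116.

[14] Y. Shoham and M. Tennenholtz, *On the emergence of social conventions: modelling, analysis and simulations*, Artificial Intelligence 94 (1997), pp. 139–166.

[15] A. Sturm and J. M. Swart, *Subcritical contact processes seen from a typical infected site*, arXiv:1110.4777.
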